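# Population Cutoffs for Observable Phase Transitions in Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a population is needed to expose a likely error in a stochastic chemical reaction network. The networks have $s$ species, start from a single species, and have two reactants and two products in each reaction. If such a network terminates correctly with probability 1 at all populations up to $2^{2^{O(s\log s)}}$, then its probability of failure at population $p$ decays exponentially in $p$, for any fixed rate constants. Here correctness is any Boolean combination of linear inequalities with bounded integer coefficients. To rule out wrong terminal states alone, the cutoff $2^{2^{O(s)}}$ suffices, and we construct networks showing that this is optimal. It follows that distinguishing networks that never fail from networks whose failure probability does not tend to 0 is EXPSPACE-complete, although exact verification is not primitive recursive.

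## 1 Introduction

Molecular programs are often written as chemical reaction networks, checked with a few molecules, and then run with very many. Lathrop, Lutz, Lutz, Potter, and Riley [14] call the reasoning behind this practice the *small population heuristic*, and they show that it can fail. Their network $\mathbf N_1$ ends almost entirely blue below a threshold population and almost entirely red above it. The threshold is exponential in the number of species, so a model checker sees only blue, while an experiment sees red.

We ask how far out such a threshold can be pushed. *Is there a population, depending only on the size of a network, beyond which an experiment can reveal no error that a model checker has not already found?*

Two extreme versions of this question have known answers. If every *possible* error counts, then verification is as hard as Petri net reachability [11], and no primitive recursive population suffices [8, 16]. At the other extreme, suppose that the network is promised to decide a threshold *with probability 1 at every population*. Czerner, Esparza, and Leroux [7] proved that the threshold is then at most doubly exponential, and Czerner [6] constructed networks with doubly exponential thresholds. Under the more demanding weakly fair scheduler, the bound is singly exponential [4].

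A programmer is in neither situation. A faulty network carries no promise, and an error of negligible probability will not appear in the laboratory. The relevant errors are those that are impossible at small populations and reasonably likely at large ones.

We study these errors in the model of [14]. Each reaction has two reactants and two products, and the initial state consists of $p$ copies of one species. Say that a network *turns red* if it terminates with the species $R$ present. It has an *observable phase transition at $\theta$* if $\theta$ is the least population at which it can turn red and, for some rate constants, its probability of turning red does not tend to 0 as $p\to\infty$. We prove the following.

1. There is a network $\mathbf N_3$ with $O(n)$ species and a threshold $\theta=(1+o(1))2^{2^n}$. It terminates essentially all blue with probability 1 if $2\le p<\theta$. It terminates essentially all red with probability $1-O(1/p)$ if $p\ge\theta$. This holds for any fixed rate constants (Theorem 3.3).
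2. Suppose that a network with $s$ species cannot terminate in a wrong state at any population up to $2^{2^{O(s)}}$. Then its probability of doing so at population $p$ decays exponentially in $p$. Wrong states may be specified by any Boolean combination of linear inequalities with bounded integer coefficients. With the cutoff $2^{2^{O(s\log s)}}$, the same holds for failure to terminate and for failure to eliminate a species permanently (Theorem 4.6).

Thus the largest threshold of an observable phase transition is $2^{2^{\Theta(s)}}$. The construction of [14] can be improved by one exponential and no further.

The second statement is our main theorem. It assumes nothing about the network above the cutoff. In particular, it extends the bound of [7] from networks that accept large populations with probability 1 to networks that accept infinitely many populations with probability $\exp(-o(p))$. Section 5 shows that its exponential decay is optimal and derives the EXPSPACE-completeness result.

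The network $\mathbf N_3$ gives up two features of $\mathbf N_1$, namely, certainty above the threshold and termination on unfair trajectories. It uses Lipton's repeated squaring [17] and the restarts and timed zero tests of Angluin et al. [2]. Doubly exponential thresholds were first obtained with initial leaders in [5] and without them in [6]. Like the protocol in [6], our network must cope with arbitrary initial register contents. That protocol rechecks its registers forever, whereas $\mathbf N_3$ terminates, and its final state certifies the computation that led to it.

The cutoff proof also has several ancestors. Lemma 4.1 is a quantitative form of a theorem of Doty [9] (see also [1]). Using a reserve of molecules to execute a solution of the state equation is a technique from [3, 7]. Lemma 4.4 adapts the analysis of mutual reachability by Leroux [15] and by Jančar, Leroux, and Valůšek [12]. The new step is to shrink a typical *whole trajectory* while preserving both its executability and its error, including the error of being trapped forever.

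## 2 Chemical Reaction Networks

A *network* $\mathbf N$ has $s$ species and $r\le s^4$ distinct reactions
$$A+B\to C+D,$$
in which the four species need not be distinct. A *state* is a vector $q\in\mathbb N^s$, and $q(A)$ is the count of $A$. We also write states as sums of molecules. A reaction is *enabled* if its reactants are present, in two copies if they are equal. Its *effect* $\Delta_\rho$ is the change that it makes to the state. A state is *terminal* if it enables no reaction.

We write $q\Rightarrow q'$ if some sequence of reactions takes $q$ to $q'$. In this case $q+v\Rightarrow q'+v$ for all $v\in\mathbb N^s$. The initial state at population $p$ is $pZ_0$, and $q$ is *accessible at $p$* if $pZ_0\Rightarrow q$. Norms and distances refer to the maximum norm.

Each reaction has a positive rate constant, and $\kappa\ge1$ denotes the ratio of the largest to the smallest. The next reaction is chosen with probability proportional to its rate constant times the number of unordered pairs of molecules matching its reactants. We do not need the times at which reactions occur.

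A *bottom component* is a nonempty set $\Gamma$ of states such that the set reachable from each member of $\Gamma$ is $\Gamma$. With probability 1, a trajectory enters a bottom component and visits all its states. So if a set $U$ is closed under reactions, then $\mathbf N$ enters $U$ with probability 1 at population $p$ exactly when $U$ is reachable from every state accessible at $p$. This does not depend on the rate constants.

**Notation.** Write $q\approx_T q'$ if, in each coordinate, the two vectors are either equal or both at least $T$.

A reaction consumes at most two molecules of any species, which gives the following.

**Observation 2.1.** *Suppose that a sequence of at most $\ell$ reactions takes $q$ to a state $\ge v$. If $q'\approx_Tq$ and $T\ge2\ell+\|v\|$, then the same sequence takes $q'$ to a state $\ge v$.*

The next lemma is Rackoff's bound [18] as improved by Künnemann et al. [13]. The Appendix gives their argument in the form that we need.

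**Lemma 2.2 (covering lemma).** *Let $\sigma\ge1$ and $\|v\|\le\sigma$. If a state $\ge v$ is reachable from $q$, then one is reachable in at most $(3s\sigma)^{2^s}$ steps.*

**Lemma 2.3.** *A finite list of vectors with at most $m$ distinct values, each of norm at most $K$, can be ordered so that every partial sum is within $mK$ of the segment from 0 to the total sum.*

*Proof.* If a value occurs $n$ times, schedule its copies at times $1/n,2/n,\dots,1$. Break ties arbitrarily. At any point of the schedule with current time $t$, the number of its copies already used differs from $tn$ by at most 1. ∎

Finally, we record three standard consequences of Carathéodory's theorem and Cramer's rule [19].

**Lemma 2.4.** *Let $d,K\ge1$ and $D=(dK)^d$.*

1. *Let a cone in $\mathbb R_{\ge0}^d$ be defined by inequalities $h\cdot z\ge0$ with integer $h$ of norm at most $K$. Each of its points is a nonnegative combination of $d$ integer vectors of the cone, each of norm at most $D$.*
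2. *A cone in $\mathbb R^d$ generated by integer vectors of norm at most $K$ is defined by inequalities $h\cdot z\ge0$ with integer $h$ of norm at most $D$.*
3. *For each integer vector $w$ in a cone as in part 2, there is an integer $1\le\mu\le D$ such that $\mu w$ is a nonnegative integer combination of the generators. If $\|w\|\le K$, the coefficients can be taken to be at most $D$.*

## 3 Doubly Exponential Phase Transition

This section constructs $\mathbf N_3$ by compiling a register program into a network.

A *program* $\Pi$ has finitely many *registers*, including $B$ and $R$, and finitely many *lines*, including $\mathsf{start}$ and the halting lines $\mathsf{red}$ and $\mathsf{blue}$. Each nonhalting line $u$ has an instruction

> if $V$ is nonempty, move one unit from $V$ to $W$ and go to $u^+$; else go to $u^-$.

We require that following else-branches from any line leads to a halting line. An execution may contain *faults*, which are steps to $u^-$ taken when $V$ is nonempty. The registers are *clean* if all of them except $R$ are empty.

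The species of $\mathbf N(\Pi)$ are $Z_0$, the registers, and the *leaders*. The leaders are $L_{\mathsf{red}}$, $L_{\mathsf{blue}}$, and $L_{u,j}$ for nonhalting $u$ and $0\le j\le3$. Write $L_u$ for $L_{u,0}$, and let $L_{u,4}$ mean $L_{u^-}$. The *election reactions* are
$$Z_0+Z_0\to Z_0+L_{\mathsf{start}},\qquad L+L'\to L_{\mathsf{start}}+R$$
for all leaders $L,L'$. The instruction at $u$ gives the reactions
$$\begin{aligned}
L_{u,j}+V&\to L_{u^+}+W &&(0\le j\le3),\\
L_{u,j}+Z_0&\to L_{u,j+1}+Z_0 &&(0\le j\le3),\\
L_{u,j}+A&\to L_u+A &&(1\le j\le3,\ A\ne V\text{ a register}).
\end{aligned}$$
The halting lines give, for registers $A$, the reactions
$$L_{\mathsf{red}}+A\to L_{\mathsf{blue}}+A\quad(A\ne R),\qquad L_{\mathsf{blue}}+A\to L_{\mathsf{blue}}+B\quad(A\ne B).$$

**Notation.** A state is *settled* if it has exactly one $Z_0$ and exactly one leader. The *red state* is $Z_0+L_{\mathsf{red}}+(p-2)R$, and the *blue state* is $Z_0+L_{\mathsf{blue}}+(p-2)B$.

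**Lemma 3.1.** *Let $p\ge2$.*

1. *With probability 1, $\mathbf N(\Pi)$ terminates in the red state or the blue state.*
2. *From its first settled state, a terminating trajectory carries out an execution of $\Pi$ from $\mathsf{start}$, with $p-2$ units in the registers. It ends in the red state exactly when this execution reaches $\mathsf{red}$ with clean registers.*
3. *If $p\ge3$, then each instruction of this execution is a fault with conditional probability at most $\kappa^4/(p-2)^3$, given the past.*

*Proof.* After the first reaction, there is always a $Z_0$ and a leader. An unsettled accessible state therefore enables an election reaction, and election reactions lead from it to a settled state. Reactions with $Z_0$ can then take the leader along else-branches to a halting line, from which the red or blue state is reachable. These two states are terminal, so part 1 holds.

Only election reactions change the number of leaders or of $Z_0$ molecules. Hence the first settled state has the leader $L_{\mathsf{start}}$, and all later states are settled. Part 2 follows from the list of reactions.

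For part 3, let $V$ be nonempty. A *round* begins at $L_{u,0}$ and ends when the instruction is completed or the index $j$ is reset. Its first reaction moves a unit with probability at least $1/(1+\kappa)$. When $j\ge1$, all $p-2$ register molecules can react with the leader. A round thus ends in a fault with probability at most
$$\frac{\kappa}{1+\kappa}\Big(\frac{\kappa}{p-2}\Big)^3.$$
A reset restores the state in which the round began, so the probability of a fault is at most the ratio of the second bound to the first. ∎

We now define the program. Let $V{+}{+}$ move a unit from $R$ to $V$, and let $V{-}{-}$ move a unit from $V$ to $R$. Both have the else-branch $\mathsf{blue}$. Call these instructions *actions*.

Let $m_i=2^{2^i}$. The procedure $P_i(\alpha)$ is meant to perform the action $\alpha$ exactly $m_i$ times. The procedure $P_0(\alpha)$ performs $\alpha$ twice. For $1\le i\le n$, the procedure $P_i(\alpha)$ has four registers of its own and is as follows.

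$$\begin{array}{l}
P_{i-1}(X_i{+}{+})\\
\textbf{while }\text{a unit moves from }X_i\text{ to }X_i'\textbf{ do}\\
\qquad P_{i-1}(Y_i{+}{+})\\
\qquad\textbf{while }\text{a unit moves from }Y_i\text{ to }Y_i'\textbf{ do }\alpha\\
\qquad P_{i-1}(Y_i'{-}{-})\\
P_{i-1}(X_i'{-}{-})
\end{array}$$

The *working registers* of $P_i$ are $X_j,X_j',Y_j,Y_j'$ for $1\le j\le i$.

Each procedure is written only once. Each call site has a *token* register, and a call applies ${+}{+}$ to its token and jumps to the procedure. To perform $\alpha$, the procedure tests the tokens of its call sites in order, by moving each to itself, and performs the action of the first one found. To return, it searches in the same way, moves the token found to $R$, and jumps to the line after that call site. A search that finds no token goes to $\mathsf{blue}$.

A complete program starts with a loop for each register $V\ne R$ that moves its contents to $R$. It then runs a *main part*, which may call $P_n$ with actions on its own registers but does not otherwise touch tokens or working registers. Faults in the opening loops can leave the main part with arbitrary contents, so we analyze it backward.

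**Lemma 3.2.** *Suppose that an execution of the main part, from arbitrary register contents, reaches $\mathsf{red}$ with clean registers. Then all tokens and working registers were empty at its start, and every call of $P_n$ is faultless and performs its action exactly $m_n$ times.*

*Proof.* Take the total content of the tokens of the call sites of $P_i$, and subtract 1 if control is in one of $P_0,\dots,P_i$. This quantity is invariant, and it is 0 at the end. Hence each token search has exactly one token to find, the one placed by the caller. So calls and returns match, and each call uses its own action. A fault in a search or an action would lead to $\mathsf{blue}$. The only possible faults in procedures are therefore early exits from loops.

We claim that a call of $P_i$ that *returns* with its working registers empty also began with them empty, is faultless, and performs its action $m_i$ times. This is clear for $i=0$. Let $i\ge1$. The working registers of $P_{i-1}$ change only during calls of $P_{i-1}$, and the last such call returns with them empty. Applying the induction hypothesis to these calls from last to first, we see that each performs its action $m_{i-1}$ times without a fault.

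The total content of $X_i$ and $X_i'$ is raised by $m_{i-1}$ in the first call, lowered by $m_{i-1}$ in the last, and otherwise unchanged. It ends at 0, so it began at 0. The outer loop thus begins with $m_{i-1}$ units in $X_i$. It ends with none, because $X_i$ does not change afterward. So it makes $m_{i-1}$ passes and exits without a fault.

Each pass preserves the total content of $Y_i$ and $Y_i'$, which is therefore 0 before and after every pass. By the same reasoning, each inner loop makes $m_{i-1}$ passes and exits without a fault. Since $m_{i-1}^2=m_i$, the claim holds.

The lemma follows by applying the claim to the calls of $P_n$ from last to first. ∎

Conversely, consider a faultless call of $P_n$ that begins with empty tokens and working registers. By forward induction, it performs its action $m_n$ times and returns with them empty, provided that $R$ does not run out and the action passed to it never fails.

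Let $\Pi_n$ have one more register $F$ and the main part
$$P_n(F{+}{+});\quad P_n(F{-}{-});\quad\textbf{go to }\mathsf{red}.$$
Every chain of else-branches reaches $\mathsf{blue}$, because each loop of a procedure, and the last opening loop, exits to a call. Each procedure has at most four call sites, so $\mathbf N_3=\mathbf N(\Pi_n)$ has $O(n)$ species.

**Notation.** Run this main part without faults, from clean registers and with an unlimited supply in $R$. Let $\theta-2$ be the largest number of units outside $R$ at any time. Then
$$m_n\le\theta-2\le m_n+2\sum_{i<n}m_i+n+1,$$
so $\theta=(1+o(1))2^{2^n}$.

**Theorem 3.3.** *The network $\mathbf N_3$ terminates with probability 1 at every population. For all rate constants, the following hold.*

1. *If $2\le p<\theta$, then it terminates in the blue state with probability 1.*
2. *If $p\ge\theta$, then it terminates in the red state with probability $1-O(\kappa^4/p)$, where the implied constant is absolute.*

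*Proof.* The initial state is terminal if $p=1$, and Lemma 3.1 gives termination otherwise.

Suppose that a trajectory ends in the red state. By Lemmas 3.1 and 3.2, its final execution of the main part is faultless and began with empty tokens and working registers. That execution makes no net change to $F$ or $B$, so it began with clean registers. It is therefore the execution that defines $\theta$, and $p-2\ge\theta-2$. This proves part 1.

Now let $p\ge\theta$. From any register contents, the faultless execution of $\Pi_n$ cleans the registers in at most $p+O(n)$ steps and then reaches $\mathsf{red}$ with clean registers. The maximum length $t_i$ of a call of $P_i$ in this execution satisfies
$$t_i\le(2m_{i-1}+2)t_{i-1}+O(m_i).$$
Since $2m+3\le m^2$ for $m\ge4$, induction gives $t_n=O(m_n^2)=O(p^2)$. Part 2 follows from Lemma 3.1(3) and a union bound over the position of the first fault. ∎

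Thus adding a single molecule to a population of $\theta-1$ changes red from impossible to overwhelmingly likely, provided that $\theta$ is large compared with $\kappa^4$.

## 4 Population Cutoffs

This section proves that likely errors cannot be postponed much further. We use two kinds of specification. Let $k\ge2$ be an integer.

A *$k$-condition* is a Boolean combination of inequalities $h\cdot q\ge h_0$, where $h_0$ and the entries of $h$ are integers of absolute value at most $k$. For example, "at least 99% of the molecules are blue" is a 100-condition.

A *$k$-target* is a set $U$ of states that is closed under reactions and satisfies
$$q\in U\text{ and }q(A)\ge k\implies q+A\in U.$$
The terminal states form a 2-target, as do the terminal states without $R$. By Observation 2.1 and Lemma 2.2, the states in which given species are absent and can never appear form a $k$-target with $k=2(3s)^{2^s}+1$. This last example includes stable consensus.

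Fix a network $\mathbf N$. Delete every species that appears in no accessible state at any population, together with the reactions that need it. This changes no trajectory. If only $Z_0$ remains, then the state never changes and Theorem 4.6 below is immediate. So assume that $s\ge2$ and $r\ge1$.

We can list the species as $A_1=Z_0,A_2,\dots,A_s$ so that each $A_{i+1}$ is produced by a reaction with reactants among $A_1,\dots,A_i$. To extend a partial list, take the first step of some trajectory that produces an unlisted species.

**Notation.** Let $\sigma=2r+2$, $\ell=(3s\sigma)^{2^s}$, and $T_0=2\ell+\sigma$, so that $T_0=2^{2^{O(s)}}$. A finite trajectory from an initial state is *thorough* if it visits a state with all counts at least $\sigma$ and uses every reaction at least $2\ell$ times.

**Lemma 4.1.** *There is a number $\gamma\ge(2\kappa)^{-2^{O(s)}}$ such that, at every population $p$, the trajectory has a thorough prefix with probability at least $1-2\exp(-\gamma p)$.*

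*Proof.* Generate the trajectory in *ticks*. At each tick, choose a reaction and an unordered pair of molecules uniformly. If the pair matches the reactants, fire the reaction with probability equal to its rate constant divided by the largest rate constant. The sequence of fired reactions has the required distribution.

Define
$$\delta_1=1,\qquad\beta_i=\frac{\delta_i^2}{8\kappa r},\qquad\delta_{i+1}=\frac{\beta_i\delta_i}{32}.$$
Then $\delta=\delta_{s+1}\ge(256\kappa r)^{-3^s}$. Assume for now that $\delta p\ge T_0$.

For $1\le i\le s$, stage $i$ begins with at least $\delta_ip$ copies of each of $A_1,\dots,A_i$. It is allowed $\tau_i=\lfloor\delta_ip/4\rfloor\ge\delta_ip/8$ ticks. During the stage, these counts stay at least $\delta_ip/2\ge2$. A reaction with reactants among these species then matches at least $\delta_i^2p^2/16$ pairs, so it fires with probability at least $\beta_i$ at each tick.

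For $i<s$, the stage succeeds as soon as there are at least $\delta_{i+1}p$ copies of $A_{i+1}$, and stage $i+1$ then begins. Until then, a tick selects a copy of $A_{i+1}$ with probability at most $2\delta_{i+1}$. The expected change in its count is thus at least $\beta_i-4\delta_{i+1}\ge\beta_i/2$ per tick. We have $\delta_{i+1}p\le\beta_i\tau_i/4$, and the centered increments have absolute value at most 4. By Azuma's inequality for the stopped process, the stage fails with probability at most $\exp(-\beta_i^2\tau_i/512)$.

Stage $s$ begins with all counts at least $\sigma$. The same estimate shows that each reaction fires at least $\delta p\ge2\ell$ times in this stage, except with probability $\exp(-\beta_s^2\tau_s/512)$. In all, a thorough prefix exists except with probability
$$(s+r)\exp(-\delta^3p/4096).$$

Let $p_1=\max\{T_0/\delta,\ 8192\,\delta^{-3}\ln(s+r)\}$ and $\gamma=1/(2p_1)$. If $p\ge p_1$, then the displayed bound applies and is at most $\exp(-\gamma p)$. If $p<p_1$, then $2\exp(-\gamma p)>1$. ∎

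The remaining lemmas do not involve probability.

**Lemma 4.2 (shrinking lemma).** *Let $c$ be the last state of a thorough trajectory, let $K\ge1$, and let $d=r+1$. There are $w_1,\dots,w_d\in\mathbb N^s$ with the following property. For all integers $T\ge T_0$ and $\mu\ge1$, there are nonnegative multiples $n_1,\dots,n_d$ of $\mu$ such that*
$$c'=c-\sum_jn_jw_j$$
*satisfies these conditions.*

1. *If $h\in\mathbb Z^s$, $\|h\|\le K$, and $h\cdot w_j>0$ for some $j$ with $n_j>0$, then $h\cdot c\ge h\cdot c'\ge T$.*
2. *$0\le c'\le c$ and $c'\approx_Tc$.*
3. *$c'$ is accessible at a population of at most $d(T+\mu)(4dK)^d$.*

*Proof.* Let $p$ be the population, let $x\in\mathbb N^r$ count the uses of each reaction, and let $u=(p,x)$. Then $c=\Phi(u)$, where $\Phi$ is the linear map
$$\Phi(p,x)=pZ_0+\sum_\rho x_\rho\Delta_\rho.$$
If $\|h\|\le K$, then the form $z\mapsto h\cdot\Phi(z)$ has coefficients of absolute value at most $4K$.

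Consider the cone
$$Q=\{z\in\mathbb R^d: f\cdot z\ge0\text{ for all }f\in\mathbb Z^d\text{ with }\|f\|\le4K\text{ and }f\cdot u\ge0\}.$$
It contains $u$ and lies in the nonnegative orthant. By Lemma 2.4(1), $u=\sum_{j=1}^d\alpha_jv_j$, where $\alpha_j\ge0$ and the $v_j\in Q$ are integer vectors of norm at most $(4dK)^d$. Let $w_j=\Phi(v_j)$. Since $c\ge0$, the definition of $Q$ gives $w_j\ge0$.

Given $T$ and $\mu$, let $n_j$ be the largest multiple of $\mu$ not exceeding $\max\{0,\alpha_j-T\}$. Then $0\le\alpha_j-n_j<T+\mu$, and $\alpha_j-n_j\ge T$ whenever $n_j>0$. Put
$$u'=(p',x')=u-\sum_jn_jv_j=\sum_j(\alpha_j-n_j)v_j.$$
This is a nonnegative integer vector with $\Phi(u')=c'$, and $p'$ obeys the bound in part 3.

For each integer $f$ of norm at most $4K$, the integers $f\cdot v_j$ are all nonnegative or all nonpositive. So if $f\cdot v_j>0$ for some $j$ with $n_j>0$, then $f\cdot u\ge f\cdot u'\ge T$. This proves part 1. Applied to the coordinates of $\Phi(u)$ and of $u$, it proves part 2 and shows that $u'\approx_Tu$. In particular, every entry of $x'$ is at least $2\ell$.

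It remains to reach $c'$. Call a state *full* if all its counts are at least $\sigma$. A full state is reachable from $pZ_0$. By Lemma 2.2 and Observation 2.1, at most $\ell$ reactions take $p'Z_0$ to a full state $a$.

In the network with all reactions reversed, a full state is reachable from $c$. The same two facts, applied to that network, give a full state $b$ from which at most $\ell$ reactions of $\mathbf N$ lead to $c'$.

Let $y$ and $z$ count the reactions in these two short sequences. Then $x'-y-z\ge0$ and
$$b-a=\sum_\rho(x'-y-z)_\rho\,\Delta_\rho.$$
Order these remaining reactions by Lemma 2.3. Every intermediate vector is within $2r$ of the segment from $a$ to $b$, so all its counts are at least $\sigma-2r=2$. Each reaction is therefore enabled in its turn, and $p'Z_0\Rightarrow a\Rightarrow b\Rightarrow c'$. ∎

**Corollary 4.3.** *If a thorough trajectory ends in a terminal state violating a $k$-condition $\varphi$, then a terminal state violating $\varphi$ is accessible at a population of at most $k^{2^{O(s)}}$.*

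*Proof.* Apply Lemma 4.2 with $K=k$, $\mu=1$, and $T=T_0+k$. Since $c'\le c$, the state $c'$ is terminal. For each inequality $h\cdot q\ge h_0$ in $\varphi$, apply part 1 to $h$ and to $-h$. The numbers $h\cdot c$ and $h\cdot c'$ are equal, or both exceed $k$, or both are less than $-k$. Hence $c'$ violates $\varphi$. The population bound holds because $d\le s^4+1$. ∎

Failure to terminate is harder to preserve, since removing molecules from a trapped state may allow it to terminate. We first show that the large counts in a bottom component move along a lattice.

**Lemma 4.4.** *Let $\Gamma$ be a bottom component. There are a state $c\in\Gamma$, a set $J$ of species, positive integers $M\le\Lambda\le2^{s^{O(s)}}$, and a set $E$ of integer vectors that have norm at most $2M$ and vanish outside $J$, with the following properties. Here $\mathcal L$ is the group generated by $E$.*

1. *The counts of $c$ are at least $\Lambda$ on $J$ and less than $M$ outside $J$.*
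2. *If a state $y$ agrees with $c$ outside $J$ and $y\Rightarrow t$, then the counts of $t$ outside $J$ are less than $M$, and $t-y$ is within $2M$ of $\mathcal L$.*
3. *If $y\in c+\mathcal L$ has all its counts on $J$ at least $\Lambda$, then $c\Rightarrow y$.*

*Proof.* For an absolute integer constant $a\ge2$ chosen below, let $\lambda_{s+1}=2$ and $\lambda_i=\lambda_{i+1}^{as^2}$ for $0\le i\le s$. Then $\lambda_0=2^{s^{O(s)}}$. Take the largest $i\ge0$ for which some $c\in\Gamma$ has $i$ counts that are at least $\lambda_i$. Let $J$ consist of these $i$ species, and let $I$ consist of the others. Put
$$\lambda=\lambda_{i+1},\qquad M=\lambda^s,\qquad\Lambda=\lambda_i=M^{as}.$$
Note that $M\ge2^s\ge2s$.

Run the reactions on the coordinates in $I$ alone, treating the species in $J$ as always available. Let $G$ be the graph of vectors reachable in this way from the *root* $c|_I$, with edges labeled by reactions. The effect of a walk is the sum in $\mathbb Z^s$ of the effects of its labels. Any walk of length at most $2M$ from the root can be executed from $c$, and it leaves every count on $J$ at least $\Lambda-4M\ge\lambda$.

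Suppose that some vertex has an entry of at least $\lambda$. A shortest walk to such a vertex has length at most $M$. Executing it gives a state of $\Gamma$ with $i+1$ counts of at least $\lambda_{i+1}$, contrary to the choice of $i$. So all entries of all vertices are less than $\lambda$, and $G$ has at most $M$ vertices. Part 1 follows.

Let $E$ be the set of effects of simple cycles of $G$, including loops. A trajectory as in part 2 projects to a walk from the root. Deleting simple cycles from this walk leaves fewer than $M$ edges, which proves part 2.

For part 3, every vertex is reached by a walk executable from $c$, and the resulting state can return to $c$. So $G$ is strongly connected. Given $g\in E$, we can start at $c$, walk to a cycle with effect $g$, traverse it, and return to $c$. Delete that cycle from this closed walk and decompose the rest into simple cycles. This expresses $-g$ as a sum of members of $E$.

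Apply Lemma 2.4(3) to each $-g$ and add the resulting relations. Since $|E|\le(4M+1)^s$, we obtain integers $\nu_g$ with
$$\sum_{g\in E}\nu_g\,g=0,\qquad1\le\nu_g\le2|E|(2sM)^s=M^{O(s)}.$$

Take a closed walk from the root, of length at most $M^2$, that visits every vertex. Its effect is $\sum_gb_g\,g$ for some integers $0\le b_g\le M^2$. For each $g$, insert $(M^2+1)\nu_g-b_g\ge1$ copies of a simple cycle with effect $g$. The resulting walk has effect 0. Inserting one copy more or one copy fewer gives effect $g$ or $-g$. Thus each vector in $E\cup-E$ is the effect of a closed walk at the root of length at most $M'=M^{O(s)}$.

These implied constants do not depend on $a$. Choose $a$ so that $\Lambda=M^{as}\ge2M|E|+2M'$.

Now write $y-c$ as an integer combination of $E$, and order its summands $\pm g$ by Lemma 2.3. Starting from $c$, every intermediate vector agrees with $c$ on $I$ and is at least $\Lambda-2M|E|\ge2M'$ on $J$. The closed walks for the summands can therefore be executed in succession, and $c\Rightarrow y$. ∎

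**Lemma 4.5.** *Suppose that a thorough trajectory ends in a bottom component $\Gamma$ disjoint from a $k$-target $U$. Then a state from which $U$ is unreachable is accessible at a population of at most $k^{s^{O(s)}}$.*

*Proof.* Take $c,J,M,\Lambda,E,\mathcal L$ from Lemma 4.4, and extend the trajectory so that it ends at $c$. For $S\subseteq J$, let $\mathbb N^S$ be the set of states supported on $S$, and let $C_S$ be the cone generated by $E\cup-E$ and the unit vectors of $S$. Let $D=(2sM)^s$. By Lemma 2.4(2), each $C_S$ is defined by inequalities $h\cdot z\ge0$ with integer $h$ of norm at most $D$.

Take $w_1,\dots,w_d$ from Lemma 4.2 with $K=D$. Whenever $w_j\in C_S$, Lemma 2.4(3) gives an integer $1\le\mu_{j,S}\le D$ with $\mu_{j,S}w_j\in\mathcal L+\mathbb N^S$. Let $\mu\le D^{d2^s}$ be the product of all these integers, and let
$$T=T_0+\Lambda+sD(k+3M).$$
Lemma 4.2 gives a state $c'=c-\sum_jn_jw_j$ that is accessible at a population of at most $k^{s^{O(s)}}$. Since $c'\approx_Tc$, it agrees with $c$ outside $J$ and is at least $\Lambda$ on $J$.

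Suppose that $c'\Rightarrow t$ for some $t\in U$. Let $S=\{A\in J:t(A)\ge k\}$. By Lemma 4.4(2), $t$ is within $k+M$ of $\mathbb N^S$, and $c'-t$ is within $2M$ of $\mathcal L$. So $c'$ is within $k+3M$ of $C_S$. Every defining vector $h$ of $C_S$ therefore satisfies
$$h\cdot c'\ge-sD(k+3M)>-T.$$
Lemma 4.2(1), applied to $-h$, now shows that $h\cdot w_j\ge0$ whenever $n_j>0$. Hence $w_j\in C_S$ for all these $j$. Each $n_j$ is a multiple of $\mu$, so
$$c-c'=\sum_jn_jw_j\in\mathcal L+\mathbb N^S.$$

Choose $v\in\mathbb N^S$ with $c'+v\in c+\mathcal L$. By Lemma 4.4(3),
$$c\Rightarrow c'+v\Rightarrow t+v.$$
The vector $v$ adds only species whose counts in $t$ are at least $k$, so $t+v\in U$. But every state reachable from $c$ is in $\Gamma$, a contradiction. ∎

We can now prove the cutoff theorem.

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let $\mathbf N$ have $s\ge2$ species and any rate constants, let $k\ge2$, and let $\gamma=(2\kappa)^{-2^{Cs}}$.*

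1. *Let $\varphi$ be a $k$-condition that holds in every terminal state accessible at a population of at most $k^{2^{Cs}}$. Then, at every population $p$, the probability that $\mathbf N$ terminates in a state violating $\varphi$ is at most $2\exp(-\gamma p)$.*
2. *Let $U$ be a $k$-target that $\mathbf N$ enters with probability 1 at every population of at most $k^{s^{Cs}}$. Then, at every population $p$, the probability that $\mathbf N$ never enters $U$ is at most $2\exp(-\gamma p)$.*

*Proof.* By Lemma 4.1, except with probability $2\exp(-\gamma p)$, the trajectory has a thorough prefix. All longer prefixes are then thorough. In part 1, Corollary 4.3 shows that such a trajectory cannot terminate in a state violating $\varphi$. In part 2, Lemma 4.5 shows that any bottom component that it enters meets $U$. With probability 1, the trajectory enters a bottom component and visits all its states. ∎

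**Corollary 4.7.** *The largest $\theta$ at which a network with at most $s$ species has an observable phase transition is $2^{2^{\Theta(s)}}$.*

*Proof.* Theorem 3.3 gives the lower bound. For the upper bound, apply Theorem 4.6(1) to the 2-condition $q(R)=0$. ∎

The first cutoff in Theorem 4.6 is thus optimal for $k=2$, up to the constant $C$. Taking $U$ to be the terminal states without $R$ shows that the second is optimal up to a factor of $O(\log s)$ in the top exponent.

## 5 Implications for Verification

This section describes what a finite amount of model checking establishes, what it cannot establish, and what it costs.

### 5.1 Model Checking

Theorem 4.6 says nothing when $\gamma p$ is small. If a bound on $\kappa$ is known, a slightly larger cutoff covers these populations as well.

**Corollary 5.1.** *There is an absolute constant $C'$ with the following property. Let $s,k\ge2$, and suppose that $\mathbf N$ terminates in a state satisfying a $k$-condition $\varphi$ with probability 1 at every population up to $(k\kappa)^{s^{C's}}$. Then it does so with probability at least $1-4\exp(-\sqrt p)$ at every population $p$.*

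*Proof.* Choose $C'$ so that this cutoff exceeds $\gamma^{-2}$ and both cutoffs of Theorem 4.6. Below it there is no failure, and above it $\gamma p\ge\sqrt p$. Apply both parts of the theorem, with $U$ the set of terminal states. ∎

The network $\mathbf N_2$ of [14] confines its red behavior to a finite interval of populations. Corollary 5.1 shows that, for bounded $\kappa$, an interval of likely errors cannot be hidden beyond a doubly exponential population either.

### 5.2 Exact Verification

The exponential decay in Theorem 4.6 cannot be improved by using any primitive recursive cutoff. We show this by adding a probability estimate to a reduction of the kind used in [11].

**Theorem 5.2.** *For every primitive recursive $f$, there is a network, with $s$ species say, that has the following properties. It terminates with probability 1 at every population. It cannot turn red at any population up to $f(s)$. For any fixed rate constants, it turns red with probability at least $\exp(-O(p))$ at all sufficiently large $p$.*

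*Proof.* Consider a nondeterministic finite-state machine whose transitions each increment or decrement one nonnegative counter, with no zero tests. Its final state $u_1$ has no outgoing transitions. It is a *yes-instance* if it has a run from its initial state $u_0$ to $u_1$ that begins and ends with all counters 0. The set of yes-instances is not primitive recursive [8, 16].

Form a network with species $Z_0,B,R$, the counters, and a leader $L_u$ for each machine state $u$. Its first two reactions are
$$Z_0+Z_0\to L_{u_0}+R,\qquad Z_0+R\to R+R.$$
An increment of $X$ becomes $L_u+R\to L_{u'}+X$, and a decrement becomes $L_u+X\to L_{u'}+R$. Add $L_u+A\to B+B$ for all states $u$ and species $A$, except for the pair $L_{u_1},R$. Finally, add $B+A\to B+B$ for all $A\ne B$.

For $p\ge2$, every accessible state either is the terminal state $L_{u_1}+(p-1)R$ or can reach the terminal state $pB$. A trajectory to the former never produces $B$, so it creates exactly one leader. It therefore describes a run showing that the machine is a yes-instance.

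Conversely, suppose that there is such a run, of length $t$, and let $p>t+1$. The network can use its first reaction once, use its second reaction $p-2$ times, and then follow the run. With one leader, $z\ge1$ copies of $Z_0$, and $j$ copies of $R$, at most $2zp$ pairs can react. So the second reaction is next with probability at least $j/(2\kappa rp)$. The whole trajectory has probability at least
$$\frac{(p-2)!}{(2\kappa rp)^{p-2}}\,(\kappa rp^2)^{-t}=\exp(-O(p)).$$

If the network of every yes-instance could turn red at some population up to $f(s)$, then exhaustive search would decide the yes-instances in primitive recursive time. Hence some yes-instance gives the required network. ∎

### 5.3 Complexity

Call a network *correct* if, at every population, it terminates without $R$ with probability 1. Call it *observably incorrect* if, with all rate constants equal to 1, the probability that it terminates without $R$ does not tend to 1. The reduction above shows that correctness is not primitive recursive.

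**Theorem 5.3.** *Given a network that is promised to be either correct or observably incorrect, deciding which is EXPSPACE-complete.*

*Proof.* Let $U$ be the 2-target of terminal states without $R$. For every $p\le2^{s^{Cs}}$, test whether $U$ is reachable from every state accessible at $p$. These states have exponentially many bits, so Savitch's theorem gives an exponential space test. Every correct network passes. By Theorem 4.6(2), every observably incorrect network fails.

For hardness, we use the following EXPSPACE-hard problem [10, 17]. Given a deterministic counter machine and $n$ in unary, does the machine accept, starting from zero counters, with no counter ever exceeding $m_n$? Its instructions are increments and decrements, and each decrement has a branch for the value zero.

We build a main part with registers $V$ and $\overline V$ for each counter $V$.

- It begins by calling $P_n(\overline V{+}{+})$ for each $V$.
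- An increment moves a unit from $\overline V$ to $V$, with else-branch $\mathsf{blue}$.
- A decrement moves a unit from $V$ to $\overline V$. Its else-branch calls $P_n(\overline V{-}{-})$, calls $P_n(\overline V{+}{+})$, and takes the machine's zero branch.
- On acceptance, for each $V$, a loop moves the contents of $V$ to $\overline V$ and is followed by $P_n(\overline V{-}{-})$. The program then goes to $\mathsf{red}$. On rejection, it goes to $\mathsf{blue}$.

All chains of else-branches reach $\mathsf{blue}$, and the resulting network has polynomial size.

Suppose that this main part reaches $\mathsf{red}$ with clean registers. By Lemma 3.2, each call performs its action exactly $m_n$ times. The total content of $V$ and $\overline V$ ends at 0, so it began at 0 and equals $m_n$ between simulated instructions. A zero branch removes $m_n$ units from $\overline V$, so it is taken only when $V$ is empty. The execution thus follows the machine's true computation, which accepts within the bound. If the machine does not so accept, then Lemma 3.1 shows that the network is correct.

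If the machine does so accept, then for all large $p$ the faultless execution reaches $\mathsf{red}$ with clean registers in at most $p+O(1)$ steps. By Lemma 3.1(3), the network turns red with probability tending to 1. Since EXPSPACE is closed under complement, this proves hardness. ∎

## 6 Conclusion

The small population heuristic has a sound form for the networks and specifications studied here. An error that is impossible at every population up to a doubly exponential cutoff is exponentially unlikely at large populations. The cutoff is far beyond the reach of explicit model checking, and $\mathbf N_3$ shows that this is unavoidable. Still, tolerating exponentially unlikely errors lowers the cost of verification from beyond primitive recursive to exponential space. It also suggests a target for symbolic methods and theorem provers, which need only exclude errors on thorough trajectories.

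Two questions remain. The first is whether the cutoff for termination can be lowered from $2^{2^{O(s\log s)}}$ to $2^{2^{O(s)}}$. The extra logarithm enters only in Lemma 4.4. The second concerns the resets in $\mathbf N_3$, which permit infinite unfair trajectories. Can a network with $O(n)$ species have an observable phase transition beyond $2^{2^n}$ and yet, like $\mathbf N_1$, terminate on every trajectory?

## Appendix A: Proof of Covering Lemma

This is the argument of [13]. For a set $I$ of species, an *$I$-run* is a trajectory in which counts outside $I$ are ignored. It is *covering* if it ends at a vector $\ge v|_I$. Define $\ell_0=0$ and, for $i\ge1$,
$$\eta_i=\sigma+2\ell_{i-1},\qquad\pi_i=i!\,\eta_1\cdots\eta_i,\qquad\ell_i=\ell_{i-1}+\pi_i.$$
We show by induction on $i=|I|$ that any vector with a covering $I$-run has one of length at most $\ell_i$. This is trivial for $i=0$.

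Call a vector in $\mathbb N^I$ *thin* if, for every $j\le i$, its $j$th smallest entry is less than $\eta_j$. There are at most $\pi_i$ thin vectors. Take a covering $I$-run with no repeated vector. If all its vectors are thin, then it is short enough.

Otherwise, it reaches a vector that is not thin within $\pi_i$ steps. For some $j\le i$, this vector is at least $\eta_j$ outside a set $I'\subset I$ of $j-1$ species. By induction, it has a covering $I'$-run of length at most $\ell_{j-1}$. Since $\eta_j=\sigma+2\ell_{j-1}$, the same reactions form a covering $I$-run. The total length is at most $\pi_i+\ell_{j-1}\le\ell_i$.

Finally, $\eta_{i+1}=\eta_i+2\pi_i\le3\pi_i$, so $\pi_{i+1}\le3s\pi_i^2$ for $i<s$. Since $\pi_1=\sigma$, it follows that $3s\pi_s\le(3s\sigma)^{2^{s-1}}$. Hence $\ell_s\le s\pi_s\le(3s\sigma)^{2^s}$. ∎
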